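\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmargin=2cm,vmargin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}

\title{Jamming in closed networks of independent fractional queues\\ with symmetric, locally transient routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study large closed networks of identical single-server stations with independent, continuously distributed service times and a homogeneous initial state. Customers follow a symmetric random walk on a finite abelian group. The walk is assumed locally transient, as on the complete graph, the hypercube and tori of dimension at least three. If the service times have finite variance, the mean output of a station is of order $t$, uniformly in the size of the network. If their tail $\bar F$ is regularly varying with index $-\alpha$, $0<\alpha<2$, the network jams. While $\bar F(t)^{-1/2}$ is large but small compared with the number of stations, the output is asymptotic to an explicit multiple of $\bar F(t)^{-1/2}$ and almost all servers are idle. The rescaled queue seen by a typical customer has an explicit limit law. For Mittag--Leffler service times the output grows like $t^{\alpha/2}$, and its limit solves a nonlinear Caputo equation. The same stations driven by one common fractional clock have output of order $t^\alpha$ and keep the classical steady state.
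\end{abstract}

\section{Introduction}

A closed network of identical exponential servers with symmetric routing has a very simple equilibrium. All placements of the customers are equally likely \cite{GN}. In a large network the queues are then nearly geometric, and every server works for a positive fraction of the time.

Cahoy, Polito and Phoha \cite{CPP} introduced a fractional M/M/1 queue by running the classical queue on the clock of an inverse stable subordinator. They found that the steady state is unchanged. They also noticed that the competing waiting times become dependent. Our purpose is to find out how much the first property owes to the second. We keep the heavy-tailed service times, make the servers of a network independent, and determine the transient behavior.

The outcome is quite unlike the classical one. Consider $N$ stations with $\rho$ customers per station, started homogeneously. Let the routing be symmetric and locally transient, with Green function $g$ at the origin (conditions (A1) and (A2) below). Let the service tail $\bar F$ be continuous and regularly varying with index $-\alpha$, $0<\alpha<2$. We prove that the number of services completed by a station up to time $T$ satisfies
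\begin{align}\label{intro}
D_0(T)\sim\sqrt{\frac{\rho g}{I_\alpha\bar F(T)}},\qquad
I_\alpha=\int_0^1\frac{1-x}{(1-x^{2/\alpha})^{\alpha}}\,\dd x,
\end{align}
in the sense of $L^1$ convergence of the ratio, whenever $T\to\infty$ and $\bar F(T)^{-1/2}=o(N)$. The customers gather in a few long queues, whose length distribution we also find. The jam occurs even for $1<\alpha<2$, when the mean service time is finite. With finite variance the mean output is of order $T$.

Work on fractional queues has concentrated on a single station \cite{ALP,SR}, including models with independent arrival and service clocks \cite{BGS,GSV,AC}. For closed networks on the complete graph, Rybko and Shlosman \cite{RS} proved relaxation to equilibrium in the mean-field limit under moment and regularity conditions. They also pointed out that heavy tails can prevent it. The exponent $\alpha/2$ is known for queues in series, through the last-passage percolation results of Hambly and Martin \cite{HM}, where the scaling limit is random. Concannon and Blythe \cite{CB} described condensation behind long waiting times in a driven exclusion process, using physical arguments and simulation. We know of no earlier result such as \eqref{intro} for networks with random routing, even on the complete graph. Two of our tools have classical origins. Quadratic test functions were used to bound network performance in \cite{BPT,KK}, and the capacity $1/g$ enters as it does in the homogenization of perforated domains \cite{CM}.

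In Section \ref{s2} we define the network and bound its output for a general service law. Section \ref{s3} describes a station engaged in an exceptionally long service. In Section \ref{s4} we derive and solve the limit equation, which leads to the main result, Theorem \ref{main}. The last section applies it to Mittag--Leffler servers.

\section{Results for a closed network with general service times}\label{s2}

Let $V$ be an abelian group with $N$ elements. Let $p$ be a probability on $V$ whose support generates $V$, with $p(x)=p(-x)$ and $p(0)=0$. Each $x\in V$ is a first-come first-served station with one server, and its $j$th service lasts $S_{x,j}$. These times are independent copies of a positive variable $S$, whose tail $\bar F(t)=\Pr\{S>t\}$ is continuous and does not depend on $N$. A customer leaving $x$ joins $y$ with probability $p(y-x)$. At time $0$ there are $\eta_x$ customers at $x$, and every nonempty station begins its first service. The initial state, the service times and the routing steps are independent. Almost surely no two services end together.

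Let $P$ be the routing matrix. We identify a convolution operator $K$ with its kernel $K(x-y)$, and put
\[
\langle f,h\rangle=\frac1N\sum_xf_xh_x,\qquad \bar f=\langle f,1\rangle,\qquad
\cE(f)=\langle f,(I-P)f\rangle=\frac1{2N}\sum_{x,y}p(y-x)(f_x-f_y)^2 .
\]
Let $e_1,\dots,e_{N-1}\in(0,2]$ be the nonzero eigenvalues of $I-P$. Let $G$ invert $I-P$ on functions of mean zero and vanish on constants. By the Cauchy--Schwarz inequality,
\begin{align}\label{cs}
\langle f-\bar f,h\rangle^2\le\langle f,Gf\rangle\,\cE(h).
\end{align}
For $k\ge0$ we write $R_k=(I+k(I-P))^{-1}$. This is a symmetric, positive definite Markov kernel.

Throughout the paper we consider a sequence of networks, with $N\to\infty$, satisfying two conditions.
\begin{description}
\item[(A1) Local transience.] $G(0)=N^{-1}\sum_j1/e_j\to g<\infty$, and
$\lim_{\varepsilon\to0}\limsup_NN^{-1}\sum_{j:\,e_j<\varepsilon}1/e_j=0$.
\item[(A2) Homogeneous start.] The law of $\eta$ is translation invariant. The number of customers is a deterministic number $\rho_NN>0$, with $\rho_N\to\rho\in(0,\infty)$. Moreover $\operatorname{Var}\sum_xf_x\eta_x\le C\sum_xf_x^2$ for every $f$.
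\end{description}
Constants $C$ never depend on $N$, and in this section they do not depend on $t$, $s$ or $k$.

\begin{remark}
Condition (A1) holds with $g=1$ for the complete graph, where $e_j=N/(N-1)$. It also holds with $g=1$ for the hypercube $\{0,1\}^n$, where $2i/n$ has multiplicity $\binom ni$. For nearest-neighbor routing on $(\mathbb Z/L\mathbb Z)^d$, $d\ge3$, the eigenvalue at frequency $\theta$ is comparable to $|\theta|^2$. So (A1) holds, and $g$ is the expected number of visits to the origin of simple random walk on $\mathbb Z^d$. Condition (A2) covers equal initial queues, independent uniform placement of the customers, and the classical equilibrium.
\end{remark}

Let $Q_x(t)$ be the number of customers at $x$. Let $A_x(t)$ and $D_x(t)$ count the arrivals and departures in $(0,t]$, and put $m(t)=\E D_0(t)$. This is finite, since $D_0$ is dominated by a renewal process. The law of the network is translation invariant, so $\E Q_0(t)=\rho_N$. With $M=A-PD$ we have the balance equation
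\begin{align}\label{bal}
Q(t)=\eta-(I-P)D(t)+M(t).
\end{align}
Two facts will be used repeatedly. First, $M$ is a martingale, even conditionally on $\eta$ and on all the $S_{x,j}$. Second, $S_{0,j}$ is independent of the history of the network up to the time $\sigma_j$ at which that service starts.

The first theorem shows that the average queue at departure times stays bounded, whatever the service law. The \emph{age} of a service in progress is the time since it started. We set
\[
v(s)=\big(\E(S\wedge s)^2\big)^{1/2},\qquad \Lambda(t)=\bar F(t)^{-1/2}.
\]

\begin{theorem}\label{energy}
For $k\ge0$ and $s,t>0$,
\begin{align}
&\E\int_0^t(R_kQ)_0(u-)\,\dd D_0(u)+\tfrac12\E\langle Q(t),GR_kQ(t)\rangle\le(\rho_N+R_k(0))\,m(t)+C,\label{en}\\
&\E Q_0(t)^2+\E\,\cE(D(t))\le C(1+m(t)),\label{l2}\\
&\int_0^t\E\big[Q_0(u);\text{ the service at $0$ has age at most }s\big]\,\dd u\le C(1+m(t))\,v(s).\label{age}
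\end{align}
\end{theorem}

\begin{proof}
Put $K=GR_k$. A move from $x$ to $y$ changes $N\langle Q,KQ\rangle$ by
\[
2(KQ)_y-2(KQ)_x+2K(0)-2K(y-x).
\]
The kernel of $(I-P)K$ is $R_k-1/N$. Hence the average of this change over $y$ is
\[
-2(R_kQ)_x+2\rho_N+2R_k(0)-2/N .
\]
We sum over all departures and take expectations. Since $\E\langle\eta,K\eta\rangle\le CG(0)$ by (A2), this gives \eqref{en}. Both terms on its left are nonnegative.

Now take $k=0$. The inequality $\langle Q,Q\rangle\le\rho_N^2+2\langle Q,GQ\rangle$ bounds $\E Q_0(t)^2$. By \eqref{bal}, $\cE(D)=\langle f,Gf\rangle$ with $f=\eta-Q+M$. Orthogonality of martingale increments gives
\[
\E\langle M,GM\rangle=m(t)\,\big(G(I-P^2)\big)(0)\le2m(t).
\]
This proves \eqref{l2}.

Let $a_j$ be the number of arrivals at $0$ during its $j$th service and not later than $t$. The $i$th of them finds at least $i$ customers. Following the jumps of $Q_0(Q_0-1)/2$, we obtain
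\[
\sum_ja_j^2\le2\int_0^tQ_0(u-)\,\dd A_0(u)\le Q_0(t)^2+2\int_0^tQ_0(u-)\,\dd D_0(u).
\]
A service starts at time $0$, at an arrival to the empty station, or at a departure. Therefore
\[
\sum_{\sigma_j\le t}Q_0(\sigma_j)\le\eta_0+D_0(t)+1+\int_0^tQ_0(u-)\,\dd D_0(u).
\]
Both sums have mean at most $C(1+m(t))$. The left side of \eqref{age} is at most
\[
\E\sum_{\sigma_j\le t}(S_{0,j}\wedge s)\big(Q_0(\sigma_j)+a_j\big)
\le v(s)\,\E\sum_{\sigma_j\le t}Q_0(\sigma_j)+v(s)\,(1+m(t))^{1/2}\Big(\E\sum_ja_j^2\Big)^{1/2}.
\]
Here we used the Cauchy--Schwarz inequality and the independence of $S_{0,j}$ from the history up to $\sigma_j$. This proves \eqref{age}.
\end{proof}

\begin{theorem}\label{order}
\begin{enumerate}
\item[(i)] For every $t>0$, $1+m(t)\ge t/(Cv(t))$.
\item[(ii)] If $2\le\Lambda(t)\le N$, then $m(t)\le C\Lambda(t)$.
\item[(iii)] If $t=t_N$, $\Lambda(t)\to\infty$ and $\Lambda(t)=o(N)$, then the variables $D_0(t)/\Lambda(t)$ are uniformly integrable.
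\end{enumerate}
\end{theorem}

\begin{proof}
For $s=t$ the left side of \eqref{age} equals $\rho_Nt$. This gives (i).

Write $\Lambda=\Lambda(t)$. Let $H_x$ be the first index $j$ with $S_{x,j}>t$, so that $D_x(t)<H_x$. For an integer $1\le b\le N/2$, let $B$ consist of the $b$ stations with the smallest $H_x$, ties being broken at random. Put $H=\max_{x\in B}H_x$ and $\xi=(N/b)\mathbf 1_B$. The set $B$ is uniform among the sets of size $b$, and $\sum_{x\ne0}G(x)=-G(0)\le0$. Hence $\E\langle\xi,G\xi\rangle\le G(0)N/b$.

The function $f=(D(t)-H)_+$ vanishes on $B$ and satisfies $\cE(f)\le\cE(D(t))$. Since $\bar f=\langle1-\xi,f\rangle$, inequalities \eqref{cs} and \eqref{l2} give
\begin{align}\label{cut}
\E(D_0(t)-H)_+\le C\big(N(1+m(t))/b\big)^{1/2}.
\end{align}
The $H_x$ are independent and geometric with mean $\Lambda^2$. Thus $H$ is stochastically smaller than $1+\Lambda^2Y$, where $Y$ is the $b$th smallest of $N$ independent standard exponential variables. We have $\E Y\le2b/N$ and $\operatorname{Var}Y\le4b/N^2$.

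With $b=\lfloor N/\Lambda\rfloor$ we get $m(t)\le1+2\Lambda+C(\Lambda(1+m(t)))^{1/2}$, which implies (ii). For (iii), take $b=\lceil KN/\Lambda\rceil$ with $K\ge1$ fixed. Then $\E(H-3K\Lambda)_+=o(\Lambda)$, and \eqref{cut} yields
\[
\limsup_N\E\big(D_0(t)/\Lambda-3K\big)_+\le CK^{-1/2}.\qedhere
\]
\end{proof}

\begin{remark}
If $\E S^2<\infty$, then (i) and the renewal bound show that $m(t)$ is of order $t$ for large $t$, uniformly in $N$. If $\bar F$ is regularly varying with index $-\alpha$, $0<\alpha<2$, Karamata's theorem gives
\begin{align}\label{kar}
v(t)^2\sim\frac{2}{2-\alpha}\,t^2\bar F(t).
\end{align}
The bounds (i) and (ii) then have the same order.
\end{remark}

\section{Behavior of a station during a long service}\label{s3}

In this section and the next we add a third condition.
\begin{description}
\item[(A3)] $\bar F$ is regularly varying with index $-\alpha$, $0<\alpha<2$. The times $T=T_N\to\infty$ satisfy $\Lambda:=\Lambda(T)=o(N)$.
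\end{description}
Constants may now depend on a fixed horizon $r$, and we look at times $tT$ with $t\le r$. At these times $m\le C\Lambda$, by Theorem \ref{order}.

We compare the output of a station with an average over its surroundings. Put
\[
k=\Lambda^{3/4},\qquad R=R_k,\qquad G_k=kR,\qquad W=RD .
\]
Then $0\le G_k(x)\le G_k(0)$ and $\sum_xG_k(x)=k$. By (A1),
\[
G_k(0)=\frac kN+\frac1N\sum_j\frac1{k^{-1}+e_j}\longrightarrow g .
\]
Applying $G_k$ to \eqref{bal} gives
\begin{align}\label{res}
W-D=G_kQ-G_k\eta-G_kM .
\end{align}
A comparison of eigenvalues shows that
\begin{align}\label{smooth}
\langle(I-R)f,(I-R)f\rangle\le k\,\cE(f),\qquad \cE(Rf)\le\cE(f).
\end{align}
Let $c(y)$ be the variance of $G_k(y+X)$ when $X$ has law $p$. For any event $L$ determined by the array $(S_{x,j})$, the martingale property gives
\begin{align}\label{noise}
\E\big[(G_kM)_0^2;L\big]=\sum_yc(y)\,\E[D_y;L],\qquad
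\sum_yc(y)=\big(G_k^2(I-P^2)\big)(0)\le2G_k(0).
\end{align}

Only about one station in $\Lambda$ meets a service of length comparable to $T$. We first show that conditioning on so rare an event does not affect the local averages.

\begin{theorem}\label{palm}
For each $N$, let $L_x$, $x\in V$, be independent events with a common probability at least $1/(C\Lambda)$. Let $u^1,\dots,u^n$ be random functions on $V$, with $n$ fixed, whose joint law with these events is translation invariant. Suppose that $\E|u^i_0|\le C$ and $\E\,\cE(u^i)\le C/\Lambda$. If the vector $((Ru^i)_0)_{i\le n}$ converges in law along a subsequence, then it has the same limit conditionally on $L_0$.
\end{theorem}

\begin{proof}
The hypotheses are preserved by linear combinations. By the Cram\'er--Wold device it suffices to treat one function $u$. Let $\Phi$ be bounded and $1$-Lipschitz with $\Phi(0)=0$, and put $\xi_x=\mathbf 1_{L_x}/\Pr(L_0)$. Then $\E\xi_0^2\le C\Lambda$, and
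\[
\E[\Phi((Ru)_0)\mid L_0]-\E\Phi((Ru)_0)=\E\langle\xi-1,\Phi(Ru)\rangle .
\]
Let $\mathcal U=\{f:|\bar f|\le K,\ \cE(f)\le K/\Lambda\}$. We have $\Pr\{u\notin\mathcal U\}\le C/K$ and $\E(\bar\xi)^2\le C$. So the event $\{u\notin\mathcal U\}$ contributes at most $CK^{-1/2}$.

For the rest we use two inequalities for independent random signs $\epsilon_x$ \cite[Lemma 6.3 and Theorem 4.12]{LT}. The first is
\[
\E\sup_f\Big|\sum_x\big(X_x(f)-\E X_x(f)\big)\Big|\le2\,\E\sup_f\Big|\sum_x\epsilon_xX_x(f)\Big|
\]
for independent processes $X_x$. The second is
\[
\E\sup_a\Big|\sum_x\epsilon_x\phi_x(a_x)\Big|\le2\,\E\sup_a\Big|\sum_x\epsilon_xa_x\Big|
\]
for a bounded set of vectors $a$ and $1$-Lipschitz functions $\phi_x$ vanishing at $0$. We apply the second conditionally on $\xi$, with $\phi_x(a)=\xi_x\Phi(a/\xi_x)$ where $\xi_x>0$. Together with \eqref{cs} they give
\begin{align*}
\E\sup_{f\in\mathcal U}|\langle\xi-1,\Phi(Rf)\rangle|
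&\le4\,\E\sup_{f\in\mathcal U}|\langle R(\epsilon\xi),f\rangle|\\
&\le4K\Big(\frac{\E\xi_0^2}N\Big)^{1/2}
+4\Big(\frac{K\,\E\xi_0^2}{\Lambda}\cdot\frac1N\sum_j\frac1{e_j(1+ke_j)^2}\Big)^{1/2}.
\end{align*}
The first term tends to zero because $\Lambda=o(N)$. The second does so by (A1), because $k\to\infty$. Finally let $K\to\infty$.
\end{proof}

Call the $j$th service at $x$ \emph{$(K,\delta)$-marked} if $j\le K\Lambda$ and $S_{x,j}>\delta T$. A station has a marked service with probability asymptotic to $K\delta^{-\alpha}/\Lambda$. It has two or more with probability $O(\Lambda^{-2})$. Nearly all customers wait at marked services, in the following sense.

\begin{theorem}\label{mass}
For each $r$, the quantity
\[
\beta(K,\delta)=\limsup_N\int_0^r\E\big[Q_0(tT);\text{ the service in progress at $0$ is not $(K,\delta)$-marked}\big]\,\dd t
\]
decreases to $0$ as $K\uparrow\infty$ and $\delta\downarrow0$.
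\end{theorem}

\begin{proof}
By \eqref{age} and \eqref{kar}, services of length at most $\delta T$ contribute at most $C\delta^{1-\alpha/2}$. The probability that a longer service with index above $K\Lambda$ starts by time $rT$ is at most
\[
\bar F(\delta T)\,\E(D_0(rT)+2-K\Lambda)_+ .
\]
By \eqref{l2} and the Cauchy--Schwarz inequality, these services contribute at most
\[
C\Big(\delta^{-\alpha}\limsup_N\E\big(D_0(rT)/\Lambda-K\big)_+\Big)^{1/2}.
\]
For fixed $\delta$ this vanishes as $K\to\infty$, by Theorem \ref{order}(iii). Monotonicity in $K$ and $\delta$ is clear.
\end{proof}

We now rescale. For $t\ge0$ let
\[
w_N(t)=W_0(tT)/\Lambda,\qquad d_N(t)=D_0(tT)/\Lambda,\qquad q_N(t)=Q_0(tT)/\Lambda,
\]
and let these functions vanish for $t<0$. By \eqref{l2} and \eqref{smooth},
\begin{align}\label{dw}
\E(w_N(t)-d_N(t))^2\le Ck/\Lambda\to0 .
\end{align}
Each $w_N$ is nondecreasing and $\E w_N(r)\le C$. So the $w_N$ are tight in the space of nondecreasing right-continuous functions, with convergence at continuity points. Until the proof of Theorem \ref{main} we work along a subsequence on which $w_N$ converges in law to some $w$. The function $\E w$ is locally bounded, but $w$ might still be random and discontinuous.

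Fix $(K,\delta)$. Let $L_x$ be the event that $x$ has a marked service, and let $\Pr^*$ and $\E^*$ refer to conditioning on $L_0$. On $L_0$, write $h_N\Lambda$, $s_NT$ and $\tau_NT$ for the index, length and starting time of the first marked service at $0$. Put $\nu(\dd s)=\alpha s^{-\alpha-1}\dd s$.

\begin{theorem}\label{blocked}
Under $\Pr^*$, $(w_N,h_N,s_N)$ converges in law to an independent triple $(w,h,s)$. Here $h$ is uniform on $(0,K)$ and $s$ has law $\delta^\alpha\nu$ on $(\delta,\infty)$. Let $\tau=\inf\{t:w(t)>h\}$. Every subsequence has a further subsequence, and a coupling, for which this convergence is almost sure and, almost surely,
\begin{align}\label{q}
q_N(t)\to\frac{w(t)-h}{g}\,\mathbf 1\{\tau<t<\tau+s\}
\end{align}
for almost every $t>0$ and for every continuity point of $w$ in $(\tau,\tau+s)$.
\end{theorem}

\begin{proof}
The limit law of $(h_N,s_N)$ follows from regular variation. Apply Theorem \ref{palm} to $u^i=D(t_iT)/\Lambda$, and to the events that the rescaled index and length of the first marked service fall in a given rectangle. This gives the joint convergence and the independence.

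We claim that, in measure for $\Pr^*\otimes\,\dd t$ on $[0,r]$,
\begin{align}
q_N(t)\,\mathbf 1\{t\notin[\tau_N,\tau_N+s_N)\}&\to0,\label{ca}\\
w_N(t)-d_N(t)-g\,q_N(t)&\to0.\label{cb}
\end{align}
Take $K'\ge K$ and $\delta'\le\delta$, and let $L'_x\supset L_x$ be the corresponding events.

Suppose that $L_0$ holds and that the service in progress is not the first marked one. Then either it is not $(K',\delta')$-marked, or the station has two $(K',\delta')$-marked services. By \eqref{l2}, the second case contributes $O((\Lambda\cdot\Lambda^{-2})^{1/2})$ to $\E Q_0$. Recall that $\Lambda\Pr(L_0)$ has a positive limit. The $L^1$ norm of the left side of \eqref{ca} is therefore at most $C\beta(K',\delta')+o(1)$, with $C$ independent of $K',\delta'$. Theorem \ref{mass} proves \eqref{ca}.

For \eqref{cb} we use \eqref{res}. We have $\E^*(G_k\eta)_0=k\rho_N=o(\Lambda)$. Uniform integrability gives $\sup_y\E[D_y;L_0]=o(\Lambda)$, so $\E^*(G_kM)_0^2=o(\Lambda^2)$ by \eqref{noise}. It remains to prove that $Z_0/\Lambda\to0$ in measure, where
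\[
Z_x=\sum_{y\ne x}G_k(x-y)Q_y .
\]
Put
\[
Y_x=\sum_{y\ne x}G_k(x-y)\mathbf 1_{L'_y},\qquad B=\{x:L'_x\text{ holds and }Y_x\le1\}.
\]
The variable $Y_0$ is independent of the service times at $0$. Moreover $\E Y_0=O(k/\Lambda)$ and
\[
\E Y_0^2\le(\E Y_0)^2+G_k(0)\,\E Y_0\to0 .
\]
In particular $\Pr^*\{0\notin B\}\to0$.

The function $f=G_k\mathbf 1_B$ is at most $G_k(0)+1$ on $B$, and satisfies $(1+k^{-1})f=Pf$ off $B$. By the maximum principle the same bound holds everywhere. Translation invariance now gives
\[
\E[Z_0;0\in B]=\E\Big[Q_0\sum_{y\in B\setminus\{0\}}G_k(y)\Big]
\le(G_k(0)+1)\,\E[Q_0;(L'_0)^c]+\big(\E Q_0^2\;\Pr(L'_0)\;\E Y_0^2\big)^{1/2}.
\]
The last term tends to zero. Hence $\int_0^r\E^*[Z_0/\Lambda;0\in B]\,\dd t\le C\beta(K',\delta')+o(1)$, and \eqref{cb} follows.

We use Skorokhod's representation and pass to a further subsequence. We may then assume that the triples converge almost surely, and that almost surely \eqref{ca} and \eqref{cb} hold for almost every $t>0$. Since $h$ has a density and is independent of $w$, almost surely $w<h$ before $\tau$ and $w>h$ after $\tau$.

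Take such a $t$ at which $w$ is continuous. If $\tau_N\le t$ infinitely often, then $d_N(t)\ge h_N-1/\Lambda$ for those $N$, and \eqref{cb} gives $w(t)\ge h$. If $\tau_N>t$ infinitely often, then $d_N(t)\le h_N$ for those $N$, and \eqref{ca} and \eqref{cb} give $w(t)\le h$. Thus $\tau_N\to\tau$ in $[0,\infty]$.

During the marked service $d_N=h_N-1/\Lambda$, so \eqref{q} holds for almost every $t$. During that service $q_N$ is also nondecreasing. This extends the convergence to all continuity points in $(\tau,\tau+s)$.
\end{proof}

\section{The limit equation and the transient behavior of the network}\label{s4}

For a nondecreasing function $f$ vanishing on $(-\infty,0)$, define
\begin{align}\label{N}
\cN f(t)=\frac12\int_0^\infty\big(f(t)-f(t-s)\big)^2\,\nu(\dd s).
\end{align}
If $f$ is continuous, Fubini's theorem gives
\[
\cN f(t)=\iint_{t_1<t_2<t}(t-t_1)^{-\alpha}\,\dd f(t_1)\,\dd f(t_2).
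\]
With $I_\alpha$ as in \eqref{intro}, it follows that
\begin{align}\label{wstar}
w_*(t)=\kappa\,t_+^{\alpha/2},\qquad \kappa=\sqrt{\rho g/I_\alpha},
\end{align}
satisfies $\cN w_*(t)=\rho g$ for all $t>0$. For continuous functions we also put
\[
\cT_r(f_1,f_2,f_3)=\iiint_{t_1<t_2<t_3<r}(t_3-t_1)^{-\alpha}\,\dd f_1(t_1)\,\dd f_2(t_2)\,\dd f_3(t_3),
\]
so that $\cT_r(f,f,f_3)=\int_0^r\cN f\,\dd f_3$.

The next theorem identifies $\cN w/g$ with the local density of customers. It says that customers are conserved, that regions of low output hold at least their share of them, and that \eqref{en} survives in the limit.

\begin{theorem}\label{rel}
For almost every $t>0$,
\begin{align}
\E\,\cN w(t)&=\rho g,\label{r1}\\
\E[\cN w(t);w(t)\in J]&\ge\rho g\,\Pr\{w(t)\in J\}\quad\text{for all }J=(-\infty,a)\text{ or }(-\infty,a].\label{r2}
\end{align}
If $\alpha\ge1$, then $w$ is almost surely continuous on $\mathbb R$, and for every $r>0$,
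\begin{align}\label{r3}
\E\,\cT_r(w,w,w)\le\rho g\,\E w(r).
\end{align}
\end{theorem}

\begin{proof}
Let $\phi:\mathbb R\to[0,1]$ be Lipschitz and nonincreasing, and put $U_x=\phi(W_x(tT)/\Lambda)$. By \eqref{l2} and \eqref{smooth}, $\E\,\cE(U)\le C/\Lambda$ and $(RU)_0-U_0\to0$ in probability. Apply Theorem \ref{palm} to the pair $D(tT)/\Lambda$, $U$. It shows that $(RU)_0-\phi(w_N(t))\to0$ in $\Pr^*$-probability as well.

By translation invariance, $\E[U_0(RQ)_0]=\E[Q_0(RU)_0]$. The part of the last expectation on $L_0$ is $\Lambda\Pr(L_0)\,\E^*[q_N(t)(RU)_0]$. Since $\E^*q_N(t)^2\le C$ by \eqref{l2}, we may pass to the limit using \eqref{q}. After integration over a bounded interval of $t$, this part converges to the corresponding integral of
\[
\frac1g\,\E\Big[\phi(w(t))\int_0^K\!\dd h\int_\delta^\infty\!\nu(\dd s)\,(w(t)-h)\,\mathbf 1\{w(t-s)<h<w(t)\}\Big].
\]
The integrated part on $L_0^c$ is at most $\beta(K,\delta)+o(1)$. Letting $K\to\infty$ and $\delta\to0$, we obtain, for $0<t'<t''$,
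\begin{align}\label{lim}
\int_{t'}^{t''}\E[U_0(RQ)_0]\,\dd t\to\frac1g\int_{t'}^{t''}\E[\phi(w(t))\,\cN w(t)]\,\dd t .
\end{align}
The choice $\phi=1$ gives \eqref{r1}.

Next, $RQ=R\eta-(I-P)W+RM$. By (A2), $\operatorname{Var}(R\eta)_0\le CR(0)\to0$. By \eqref{noise}, $\E(RM)_0^2\le C\Lambda/k^2\to0$. Since $\phi$ is nonincreasing and $p$ is symmetric,
\[
\langle U,(I-P)W\rangle=\frac1{2N}\sum_{x,y}p(y-x)(U_x-U_y)(W_x-W_y)\le0 .
\]
Hence $\E[U_0(RQ)_0]\ge\rho\,\E U_0+o(1)$, uniformly for $t\le t''$. With \eqref{lim} this gives
\[
\E[\phi(w(t))\,\cN w(t)]\ge\rho g\,\E\phi(w(t))
\]
for almost every $t$. One null set serves for all piecewise linear $\phi$ with rational parameters. Dominated convergence then gives \eqref{r2}.

Let $\alpha\ge1$. A jump of size $a$ at $t_0\ge0$ would give $\cN w(t)\ge\frac12a^2(t-t_0)^{-\alpha}$ for $t>t_0$. This is not integrable at $t_0$, so \eqref{r1} excludes jumps. In the coupling of Theorem \ref{blocked}, monotonicity now makes $w_N\to w$ locally uniformly, and \eqref{q} locally uniform in $(\tau,\tau+s)$. Therefore
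\begin{align}\label{fat}
\liminf_N\int_0^rq_N(t-)\,\dd w_N(t)\ge\frac1{2g}\big(w((\tau+s)\wedge r)-h\big)_+^2 .
\end{align}
The substitution $h=w(t_1)$ shows that the integral of the right side against $\dd h\,\nu(\dd s)$ over $(0,\infty)^2$ is $\cT_r(w,w,w)/g$.

By translation invariance, the first term of \eqref{en} equals $\E\int Q_0(u-)\,\dd W_0(u)$. Thus
\[
\Lambda\Pr(L_0)\,\E^*\int_0^rq_N(t-)\,\dd w_N(t)\le(\rho_N+R(0))\,\E d_N(r)+C/\Lambda .
\]
The right side tends to $\rho\,\E w(r)$, by \eqref{dw} and uniform integrability. We apply Fatou's lemma and \eqref{fat}, and then let $K\to\infty$ and $\delta\to0$. This gives \eqref{r3}.
\end{proof}

These relations involve only expectations. They nevertheless determine $w$.

\begin{theorem}\label{uniq}
Almost surely $w=w_*$.
\end{theorem}

\begin{proof}
\emph{The case $\alpha<1$: lower bound.} Fix $\theta\in(0,1)$ and $\varepsilon>0$, and put $\ell=(\theta w_*-\varepsilon)_+$. This function has a finite Lipschitz constant $b$, and $\cN\ell\le\theta^2\rho g$.

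Suppose that $\Pr\{w(t)<\ell(t)\}>0$ for some $t$, and let $t_0>0$ be the infimum of such times. By monotonicity, $w\ge\ell$ on $(-\infty,t_0]$ almost surely. Hence there are times $t_1=t_0+\Delta$, with $\Delta>0$ arbitrarily small, such that $\pi=\Pr\{w(t_1)<\ell(t_1)\}>0$. Define the mean of the lower $\pi$-tail,
\[
a(t)=\min\big\{\E[Xw(t)]:0\le X\le1/\pi,\ \E X=1\big\}.
\]
The minimum is attained by a variable $X_t$ which is a nonnegative combination of $\mathbf 1\{w(t)<y\}$ and $\mathbf 1\{w(t)\le y\}$, where $y$ is the lower $\pi$-quantile of $w(t)$. By \eqref{r2}, $\E[X_t\,\cN w(t)]\ge\rho g$ for almost every $t$. The function $a$ is nondecreasing, and
\[
\E\big[X_t(w(t)-w(t-s))\big]\le a(t)-a(t-s),\qquad
a(t_1)-a(t_0-\Delta)\le\ell(t_1)-\ell(t_0-\Delta)\le2b\Delta .
\]

Let $t_0<t<t_1$. On $\{X_t>0\}$ we have $w(t)\le\ell(t_1)$, and so
\[
w(t)-w(t-s)\le\ell(t_0)-\ell(t_0-s)+b\Delta .
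\]
Splitting \eqref{N} at $s=\Delta$, we find for almost every such $t$ that
\[
2\rho g\le\int_\Delta^\infty\big(\ell(t_0)-\ell(t_0-s)+b\Delta\big)^2\nu(\dd s)+2b\Delta\int_0^\Delta\big(a(t)-a(t-s)\big)\,\nu(\dd s).
\]
For $s\le\Delta$, the average of $a(t)-a(t-s)$ over $t\in(t_0,t_1)$ is at most $2bs$. As $\alpha<1$, the average of the second term is $O(\Delta^{2-\alpha})$. The first term tends to $2\cN\ell(t_0)$ as $\Delta\to0$, because $\Delta^2\nu((\Delta,\infty))\to0$. We get $\rho g\le\theta^2\rho g$, which is false. Letting $\theta\to1$ and $\varepsilon\to0$ gives $w\ge w_*$.

\emph{The case $\alpha<1$: upper bound.} Put $f=\E w-w_*\ge0$. By \eqref{r1} and the convexity of the square, for almost every $t$,
\[
\int_0^\infty\big(f(t)-f(t-s)\big)\big(w_*(t)-w_*(t-s)\big)\,\nu(\dd s)\le0 .
\]
The measure $(w_*(t)-w_*(t-s))\,\nu(\dd s)$ is finite. By scaling, the proportion $\theta_0<1$ of its mass in $(0,t]$ does not depend on $t$. Since $f$ vanishes on $(-\infty,0)$,
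\[
\operatorname*{ess\,sup}_{[0,r]}f\le\theta_0\operatorname*{ess\,sup}_{[0,r]}f<\infty .
\]
Thus $f=0$ almost everywhere, and $w=w_*$.

\emph{The case $1\le\alpha<2$.} Fix $r$, put $z=w-w_*$, and consider
\[
\mathcal J=\cT_r(w,w,w)-\cT_r(w,w,w_*)-\rho g\,z(r).
\]
By \eqref{r1} the middle term has mean $\rho g\,w_*(r)$. So $\E\mathcal J\le0$ by \eqref{r3}. For $u<t$, let $y$, $y_*$ and $\zeta$ be the increments of $w$, $w_*$ and $z$ between $u\wedge r$ and $t\wedge r$. Fubini's theorem gives
\begin{align*}
\cT_r(w,w,w)&=\frac{\alpha(\alpha+1)}6\iint_{u<t}\frac{y^3}{(t-u)^{\alpha+2}}\,\dd u\,\dd t,\\
\cT_r(w,w,w_*)&=\frac\alpha2\iint_{u<t,\ 0<t<r}\frac{w_*'(t)\,y^2}{(t-u)^{\alpha+1}}\,\dd u\,\dd t .
\end{align*}
We insert the expansions
\[
y^3=y_*^3+3y_*^2\zeta+(y+2y_*)\zeta^2,\qquad y^2=y_*^2+2y_*\zeta+\zeta^2 .
\]
Almost surely all terms are integrable, by H\"older's inequality. The terms of order zero cancel in $\mathcal J$. By trilinearity, the two terms of order one differ by $\cT_r(w_*,w_*,z)=\rho g\,z(r)$, which cancels too. What remains is
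\[
\mathcal J=\alpha\iint_{u<t}\Big[\frac{(\alpha+1)(y+2y_*)}{6(t-u)}-\frac{w_*'(t)}2\,\mathbf 1\{0<t<r\}\Big]\frac{\zeta^2}{(t-u)^{\alpha+1}}\,\dd u\,\dd t .
\]

The bracket is nonnegative when $t\notin(0,r)$. It is also nonnegative when $0<u<t<r$, since $y\ge0$, concavity gives $y_*\ge(t-u)w_*'(t)$, and $(\alpha+1)/3>1/2$. When $u<0<t<r$ we have $\zeta=z(t)$ and $y_*=w_*(t)$. In this region we drop $y$, integrate over $u$, and use $tw_*'(t)=\alpha w_*(t)/2$. This gives
\[
\mathcal J\ge\Big(\frac\alpha3-\frac\alpha4\Big)\int_0^rt^{-\alpha-1}w_*(t)\,z(t)^2\,\dd t .
\]
As $\E\mathcal J\le0$ and $r$ is arbitrary, $z=0$.
\end{proof}

We can now give the main result.

\begin{theorem}\label{main}
Assume (A1) and (A2), and let the continuous tail $\bar F$ be regularly varying with index $-\alpha$, $0<\alpha<2$. Let $T=T_N\to\infty$ with $\bar F(T)^{-1/2}=o(N)$.
\begin{enumerate}
\item[(i)] For every $t>0$,
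\[
\bar F(T)^{1/2}\,D_0(tT)\longrightarrow\sqrt{\rho g/I_\alpha}\;t^{\alpha/2}\qquad\text{in }L^1 .
\]
\item[(ii)] Let $Q^\circ$ be the length at time $T$ of the queue containing a uniformly chosen customer. Then $gQ^\circ/m(T)$ converges in law to the distribution with density
\begin{align}\label{dens}
\psi_\alpha(y)=\frac{y}{I_\alpha\,\big(1-(1-y)^{2/\alpha}\big)^{\alpha}},\qquad0<y<1 .
\end{align}
\item[(iii)] $\Pr\{Q_0(T)=0\}\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{uniq}, every subsequential limit of $w_N$ is the continuous function $w_*$. Part (i) follows from \eqref{dw} and Theorem \ref{order}(iii).

Let $f:\mathbb R\to[0,1]$ be continuous. By translation invariance,
\[
\E f\big(gQ^\circ/m(T)\big)=\rho_N^{-1}\,\E\big[Q_0(T)\,f\big(gQ_0(T)/m(T)\big)\big].
\]
Restrict the last expectation to $L_0$ and use \eqref{q} at $t=1$ on the event $\{\tau<1<\tau+s\}$. Here $\tau=(h/\kappa)^{2/\alpha}$ and $m(T)\sim\kappa\Lambda$. Fatou's lemma, followed by $K\to\infty$ and $\delta\to0$, gives
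\[
\liminf_N\E f\Big(\frac{gQ^\circ}{m(T)}\Big)\ge\frac1{\rho g}\int_0^\kappa\frac{(\kappa-h)\,f(1-h/\kappa)}{(1-(h/\kappa)^{2/\alpha})^\alpha}\,\dd h=\int_0^1f(y)\psi_\alpha(y)\,\dd y .
\]
The same holds for $1-f$, and $\psi_\alpha$ has integral one. This proves (ii). In particular $Q^\circ\to\infty$ in probability, so $\Pr\{Q_0(T)>0\}=\rho_N\,\E[1/Q^\circ]\to0$.
\end{proof}

\begin{remark}
The times $T_N$ may grow arbitrarily slowly, so the theorem includes the limit in which first $N\to\infty$ and then $T\to\infty$. Some restriction on $T$ is needed, since no queue can exceed $\rho_NN$. We have not treated recurrent or asymmetric routing, or the exact asymptotics at $\alpha=2$.
\end{remark}

\section{Application}

We compare two fractional versions of the closed exponential network with service rate $\mu$. Let $0<\alpha<1$, let the routing satisfy (A1), and start both versions from the classical equilibrium with $\rho_N\to\rho$.

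The first version follows \cite{CPP}. The whole network runs on one independent inverse $\alpha$-stable subordinator $E^\alpha$. The service times at any one station are increments of the subordinator over disjoint exponential intervals. They are therefore independent, with Mittag--Leffler tail $E_{\alpha,1}(-\mu t^\alpha)$ \cite{MNV}. Service times at different stations are dependent. The classical equilibrium persists at all times, so a server is busy with probability tending to $\rho/(1+\rho)$. Since $\E E^\alpha(T)=T^\alpha/\Gamma(1+\alpha)$, the mean output of a station is asymptotic to
\[
\frac{\rho}{1+\rho}\cdot\frac{\mu T^\alpha}{\Gamma(1+\alpha)} .
\]

In the second version the service times have the same law, but the stations are independent. We have $\bar F(t)\sim t^{-\alpha}/(\mu\Gamma(1-\alpha))$, and two beta integrals give
\[
I_\alpha=\Gamma(1-\alpha)\,J_\alpha,\qquad
J_\alpha=\frac{\Gamma(1+\alpha/2)}{\Gamma(1-\alpha/2)}-\frac{\Gamma(1+\alpha)}2 .
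\]
Let $T\to\infty$ with $T=o(N^{2/\alpha})$. Theorem \ref{main} shows that
\[
\frac{D_0(T)}{u(T)}\to1\quad\text{in }L^1,\qquad\text{where}\quad u(t)=\sqrt{\frac{\rho g\mu}{J_\alpha}}\;t^{\alpha/2}.
\]
A server is busy with probability tending to zero. A typical customer stands in a queue of length approximately $Yu(T)/g$, where $Y$ has density \eqref{dens}. Removing the dependence between the servers thus halves the growth exponent and destroys the geometric queue lengths.

The Caputo derivative $D_t^\alpha$ still governs the second network, though through a nonlinear equation. Indeed $u$ satisfies
\[
u\,D_t^\alpha u-\tfrac12D_t^\alpha(u^2)=\rho g\mu,\qquad u(0)=0 .
\]
The left side is the defect in the chain rule for $D_t^\alpha$. Its nonnegativity is a standard tool for fractional equations \cite{Al}. Here it measures the density of customers held behind long services.

Finally, the deterministic limit yields a closed-form estimator from two readings of the departure counter at a single station. Under the hypotheses of Theorem \ref{main},
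\[
\widehat\alpha=2\log_2\frac{D_0(2T)}{D_0(T)}\longrightarrow\alpha\qquad\text{in probability}.
\]
It requires no knowledge of $\rho$, $g$ or the scale of the service times.

\begin{thebibliography}{99}
\bibitem{Al} A. A. Alikhanov. A priori estimates for solutions of boundary value problems for fractional-order equations. \emph{Differ. Equ.} 46 (2010).
\bibitem{AC} G. Ascione and L. Caputo. Scaling limits for some Mittag-Leffler queues. arXiv:2602.16521.
\bibitem{ALP} G. Ascione, N. Leonenko and E. Pirozzi. Fractional Erlang queues. arXiv:1812.10773.
\bibitem{BPT} D. Bertsimas, I. Ch. Paschalidis and J. N. Tsitsiklis. Optimization of multiclass queueing networks: polyhedral and nonlinear characterizations of achievable performance. \emph{Ann. Appl. Probab.} 4 (1994).
\bibitem{BGS} J. Butt, N. Georgiou and E. Scalas. Queuing models with Mittag-Leffler inter-event times. arXiv:2211.13127.
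\bibitem{CPP} D. O. Cahoy, F. Polito and V. Phoha. Transient behavior of fractional queues and related processes. arXiv:1303.6695.
\bibitem{CM} D. Cioranescu and F. Murat. A strange term coming from nowhere. In \emph{Topics in the Mathematical Modelling of Composite Materials}, Birkh\"auser, 1997.
\bibitem{CB} R. J. Concannon and R. A. Blythe. Spatiotemporally complete condensation in a non-Poissonian exclusion process. \emph{Phys. Rev. Lett.} 112 (2014), 050603.
\bibitem{GSV} N. Georgiou, E. Scalas and V. Vysotsky. A restless time-fractional multiclass queue. arXiv:2510.18461.
\bibitem{GN} W. J. Gordon and G. F. Newell. Closed queuing systems with exponential servers. \emph{Oper. Res.} 15 (1967).
\bibitem{HM} B. Hambly and J. B. Martin. Heavy tails in last-passage percolation. \emph{Probab. Theory Related Fields} 137 (2007).
\bibitem{KK} S. Kumar and P. R. Kumar. Performance bounds for queueing networks and scheduling policies. \emph{IEEE Trans. Automat. Control} 39 (1994).
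\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{MNV} M. M. Meerschaert, E. Nane and P. Vellaisamy. The fractional Poisson process and the inverse stable subordinator. \emph{Electron. J. Probab.} 16 (2011).
\bibitem{RS} A. Rybko and S. Shlosman. Poisson hypothesis for information networks, I and II. \emph{Mosc. Math. J.} 5 (2005).
\bibitem{SR} M. de Oliveira Souza and P. M. Rodriguez. On a fractional queueing model with catastrophes. arXiv:2012.09317.
\end{thebibliography}

\end{document}
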